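# Tight Class-Wise Sample Complexity of Differentially Private AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for differentially private AUC maximization charge the diameter of the whole feature space to the smaller class. We determine how far this can be improved for linear scores and convex Lipschitz surrogate losses. Suppose the classes have public sizes $n_\pm$ and lie in known balls in $\mathbb R^d$ of radii $r_\pm$. Let $r=\max\{r_+,r_-\}$, and normalize the Lipschitz constant and the norm bound on the optimal parameter to one. For expected excess surrogate risk $\eta$, the number of examples needed from class $y$ is of order

$$\frac{r_y^2}{\eta^2}+\frac{r_y}{\epsilon\eta}\sqrt{d_\eta\min\{d_\eta,\ln(1/\delta)\}},\qquad d_\eta=\min\Big\{d,\frac{r^2}{\eta^2},\frac{\beta r^2}{\eta}\Big\}.$$

This is tight up to absolute constants in the worst case over $\beta$-smooth losses ($1/r\le\beta\le\infty$) and positions of the balls. We take $\epsilon\le1$, and the lower bound assumes $0\le\delta\le n_y^{-2}$ and that $\eta/r_y$ is below an absolute constant. The effective dimension $d_\eta$ is set by the wider class, even when the distribution of that class is public. In high dimension, a wide public class can therefore make privacy for the other class arbitrarily more expensive than non-private learning. The matching algorithm samples from a Gibbs distribution, and its privacy analysis avoids the sensitivity of the gradient.

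**Keywords:** Differential privacy, AUC maximization, Imbalanced classification, Lower bounds

## 1. Introduction

In fraud detection and medical screening, a few sensitive positive cases must be ranked above a large and varied background population. The ranking is evaluated by the area under the ROC curve (AUC) and is usually learned by minimizing a convex loss over positive–negative pairs. The two classes may differ greatly in spread as well as in size.

Wang, Yang, Lei, Ying and Zhang [1] studied this problem under differential privacy (DP) [2]. Let $D_{\mathcal X}$ be the diameter of the feature space, $n=n_++n_-$ and $n_+\le n_-$. For Lipschitz and sufficiently smooth losses, their Theorem 5 bounds the excess risk of objective perturbation by a multiple of

$$\frac{D_{\mathcal X}}{n_+}\Big(\sqrt n+\frac{\sqrt{d\ln(1/\delta)}}{\epsilon}\Big).\tag{1}$$

Here we suppress the Lipschitz constant, the norm of the minimizer and the confidence level. Under pure DP, $d$ replaces $\sqrt{d\ln(1/\delta)}$.

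However, (1) makes the minority class pay for the spread of the majority class and for the distance between the classes. Lower bounds for pointwise learning do not say whether this is necessary, since they transfer to AUC by collapsing one class to a point. We show that some dependence on the other class is unavoidable and identify it exactly. Our contributions, under the assumptions of Section 2, are as follows.

- We prove a lower bound for all private algorithms that output a linear score of any norm (Theorem 2). Take $d$ large, worst-case Lipschitz losses, $\eta/r_+$ small and $\delta\le n_+^{-2}$. Then the positive class needs $\Omega(r_+r_-\sqrt{\ln(1/\delta)}/(\epsilon\eta^2))$ examples, or $\Omega(r_+r_-^2/(\epsilon\eta^3))$ under pure DP. This holds even if the negative distribution is known. Without privacy, $O(r_+^2/\eta^2)$ positives suffice. The logistic loss shows the same interaction when $r_+\le1\le r_-$ (Corollary 1).
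- We match the lower bound up to constants, for pure and approximate DP (Theorems 1 and 3). The distance between the classes disappears from the guarantee, and the other class enters only through $d_\eta$.

**Related Work.** Private pairwise learning was studied in [1, 3, 4], with one Lipschitz constant for all examples. The best earlier bound we know comes from splitting the sample into disjoint pairs and applying results for private convex optimization [5] and generalized linear models [6, 7, 8]. For Lipschitz losses and approximate DP, it agrees with ours up to logarithms after every radius is replaced by $D_{\mathcal X}$. Lower bounds for unconstrained pointwise problems appear in [7, 8, 9]. Classification with one public class was studied in [10].

Our lower bound uses fingerprinting [11, 12], padding with null examples [13], and the replication device of [14]. Examples that supply curvature also occur in the lower bound of [8]. Here they come from the other class, so their norm can far exceed that of any protected example.

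Our algorithm builds on the exponential mechanism [15], its regularized version [16], and random projection as in [8]. The concentration argument in Lemma 1 is due to Maurey [17]; see also [18]. The new step is a small modification of the loss, after which the curvature of the empirical risk controls the influence of each example.

**Organization of the Paper.** Section 2 formulates the problem. Section 3 gives the algorithm and its privacy guarantee. Section 4 contains the lower and upper bounds on the excess risk. Section 5 compares them with earlier results, and Section 6 concludes. Supporting proofs are in the Appendix. Table 1 lists the main notation.

| Symbol | Meaning |
|---|---|
| $n_y,\ \mathbf m_y,\ r_y$ | size, center and radius of class $y\in\{+,-\}$ |
| $r$ | $\max\{r_+,r_-\}$ |
| $\Lambda$ | $\ln(1/\delta)$, equal to $\infty$ for pure DP |
| $\eta$ | target excess risk |
| $d_\eta,\ N_y(\eta)$ | effective dimension and class sample size, see (2) |

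Table 1: Main notation.

## 2. Problem Formulation and Notations

The sample $S$ consists of $n_+$ positives $\mathbf x_i\sim P_+$ and $n_-$ negatives $\mathbf x'_j\sim P_-$, all independent. Each $P_y$ is supported in a known Euclidean ball with center $\mathbf m_y$ and radius $r_y$. The risk of $\mathbf w\in\mathbb R^d$ is

$$\mathcal R(\mathbf w)=\mathbb E\,\ell(\mathbf w^T(\mathbf x-\mathbf x')).$$

Let $\mathcal L_\beta$ be the set of convex, 1-Lipschitz losses with $\beta$-Lipschitz derivative. For $\beta=\infty$, no differentiability is required. We do not impose the normalization $\ell(0)=1$ of [1].

**Definition 1.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP *for class $y$* if $\Pr(\mathcal A(S)\in E)\le e^\epsilon\Pr(\mathcal A(S')\in E)+\delta$ for every event $E$, whenever $S'$ is obtained by replacing one class-$y$ example with another point of its ball. It is $(\epsilon,\delta)$-DP if this holds for both classes.

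Thus the class sizes are public, as they are in the noise calibration of [1].

**Definition 2.** An algorithm with outputs in $\mathbb R^d$ is *$\eta$-accurate* if $\mathbb E\,\mathcal R(\mathcal A(S))-\min\mathcal R\le\eta$ whenever $\mathcal R$ has a global minimizer of norm at most one.

For an $L$-Lipschitz loss and a norm bound $B$, rescaling gives the same results with $LBr_y$ in place of $r_y$ and $\beta/L^2$ in place of $\beta$. Throughout, $0<\epsilon\le1$, $0\le\delta\le1/e$, $\beta\ge1/r$ and $0<\eta\le r$. Define

$$d_\eta=\min\Big\{d,\frac{r^2}{\eta^2},\frac{\beta r^2}{\eta}\Big\},\qquad N_y(\eta)=\frac{r_y^2}{\eta^2}+\frac{r_y}{\epsilon\eta}\sqrt{d_\eta\min\{d_\eta,\Lambda\}}.\tag{2}$$

## 3. Privacy-Preserving Sampling for AUC Maximization

The gradient does not have class-wise sensitivity. Under the hinge loss, moving one positive slightly across the kink can change the empirical gradient by order $D_{\mathcal X}/n_+$, however small $r_+$ is. We therefore control the change in the objective by its curvature.

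Call class $y$ *active* if $r_y>\eta$, and put $\mathbf m=\mathbf m_+-\mathbf m_-$.

---

**Algorithm 1** Gibbs sampling for AUC maximization

1. **Projection.** Let $k=\lceil\min\{r^2/\eta^2,\beta r^2/\eta\}\rceil$ and $d'=\min\{d,k+1\}$. If $d\le k+1$, let $\Phi$ and $T$ be the identity. Otherwise, choose a unit vector $\mathbf e$ whose span contains $\mathbf m$, and write $\mathbf x_\perp=\mathbf x-(\mathbf e^T\mathbf x)\mathbf e$. Draw a $k\times d$ matrix $G$ with independent $\mathcal N(0,1/k)$ entries, and set $\Phi\mathbf x=(\mathbf e^T\mathbf x,G\mathbf x_\perp)$. Define $T\mathbf x$ in the same way, but with $G\mathbf x_\perp$ projected onto the ball of radius $\sqrt3\|\mathbf x\|$.
2. **Reduced data.** Set $\mathbf p_i=T(\mathbf x_i-\mathbf m_+)$ and $\mathbf q_j=T(\mathbf x'_j-\mathbf m_-)$. For an inactive class, set these vectors to zero. Let $\mathbf z_{ij}=\Phi\mathbf m+\mathbf p_i-\mathbf q_j$.
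3. **Modified loss.** For an active class, put $\omega_y=8r_y$ and $\tau_y=\eta/(2r_y)$. Let $Z_y$ be a sum of independent uniform variables on $[-\omega_y,\omega_y]$, with $j$ terms with probability $(1-\tau_y)\tau_y^j$, $j\ge0$. For an inactive class, let $Z_y=0$. With $Z_\pm$ independent, define $\psi(t)=\mathbb E\,\ell(t+Z_++Z_-)$.
4. **Sampling.** Draw $\mathbf u$ from the density proportional to $e^{-F}$ on $\mathcal W=\{\mathbf u\in\mathbb R^{d'}:\|\mathbf u\|\le2\}$, where
$$F(\mathbf u)=\frac{d'}{\eta}\Big[\frac1{n_+n_-}\sum_{i,j}\psi(\mathbf u^T\mathbf z_{ij})+\frac\eta2\|\mathbf u\|^2\Big].$$
5. **Return** $\mathbf w_{\rm priv}=\Phi^T\mathbf u$.

---

Note that $\|T\mathbf x\|\le2\|\mathbf x\|$, $k\ge r/\eta\ge1$ and $d'\le3d_\eta$. For a convex function $f$, write

$$J_f(a,b)=f(a)+f(b)-2f\big(\tfrac{a+b}2\big)\ge0.$$

The next two lemmas are proved in Appendices B.1 and B.2.

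**Lemma 1.** *Let $F$ be convex and continuous on $\mathcal W$, and suppose $|h(\mathbf u)-h(\mathbf v)|^2\le A\,J_F(\mathbf u,\mathbf v)$ on $\mathcal W$. For $\delta>0$, the probability measures $\pi\propto e^{-F}$ and $\pi'\propto e^{-F-h}$ satisfy $\pi(E)\le e^{A/4+\sqrt{A\Lambda}}\pi'(E)+\delta$ for every $E$.*

**Lemma 2.** *Let $\ell\in\mathcal L_\infty$ and let class $y$ be active. For all $a,b\in\mathbb R$ and $s,\tilde s\in[-\omega_y,\omega_y]$,*

$$\big|\psi(a+\tilde s)-\psi(a+s)-\psi(b+\tilde s)+\psi(b+s)\big|\le16r_y\sqrt{J_\psi(a,b)/\eta}.$$

**Theorem 1.** *Let $\ell\in\mathcal L_\beta$. If $n_y\ge60N_y(\eta)$ for each active class, then Algorithm 1 is $(\epsilon,\delta)$-DP.*

*Proof.* Condition on $G$. The data of an inactive class are not used. By symmetry, it suffices to treat an active positive class in which one reduced example $\mathbf p$ is replaced by $\tilde{\mathbf p}$. Then $F$ becomes $F+h$, where

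$$h(\mathbf u)=\frac{d'}{\eta n_+}\cdot\frac1{n_-}\sum_j h_j(\mathbf u),$$

$$h_j(\mathbf u)=\psi(\mathbf u^T(\Phi\mathbf m+\tilde{\mathbf p}-\mathbf q_j))-\psi(\mathbf u^T(\Phi\mathbf m+\mathbf p-\mathbf q_j)).$$

The function $\psi$ is convex and 1-Lipschitz, and any two reduced positives are within distance $4r_+$.

**Case 1: $d_\eta\le\Lambda$.** Since $|h_j|\le8r_+$, the log density ratio is at most $2\sup|h|\le48d_\eta r_+/(\eta n_+)\le\epsilon$. The algorithm is therefore $\epsilon$-DP.

**Case 2: $d_\eta>\Lambda$.** Fix $\mathbf u,\mathbf v\in\mathcal W$ and any pair $(i,j)$ of the original sample. Put

$$a=\mathbf u^T\mathbf z_{ij},\quad b=\mathbf v^T\mathbf z_{ij},\quad s=\mathbf u^T(\mathbf p-\mathbf p_i),\quad\tilde s=\mathbf u^T(\tilde{\mathbf p}-\mathbf p_i).$$

Then $|s|,|\tilde s|\le\omega_+$ and $h_j(\mathbf u)=\psi(a+\tilde s)-\psi(a+s)$. Also, $h_j(\mathbf v)$ is within $8r_+\|\mathbf u-\mathbf v\|$ of $\psi(b+\tilde s)-\psi(b+s)$. Lemma 2 gives

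$$|h_j(\mathbf u)-h_j(\mathbf v)|\le\frac{16r_+}{\sqrt\eta}\Big(\sqrt{J_\psi(\mathbf u^T\mathbf z_{ij},\mathbf v^T\mathbf z_{ij})}+\sqrt{\tfrac\eta4\|\mathbf u-\mathbf v\|^2}\Big).$$

The left side does not depend on $i$, so we may average over both $i$ and $j$. We have

$$J_F(\mathbf u,\mathbf v)=\frac{d'}\eta\Big[\frac1{n_+n_-}\sum_{i,j}J_\psi(\mathbf u^T\mathbf z_{ij},\mathbf v^T\mathbf z_{ij})+\frac\eta4\|\mathbf u-\mathbf v\|^2\Big].$$

By Cauchy–Schwarz, the hypothesis of Lemma 1 holds with $A=512d'r_+^2/(\eta n_+)^2$. The assumption on $n_+$ gives $\sqrt A\le2\epsilon/(3\sqrt\Lambda)$. Hence $A/4+\sqrt{A\Lambda}\le\epsilon$. □

## 4. Generalization Performance

### 4.1. Lower Bounds for Private Algorithms

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\mathbf m_+=\mathbf m_-$, fix a class $y$, and let $\eta\le cr_y$. Then there is a nonnegative, nonincreasing loss $\ell\in\mathcal L_\beta$ such that every $\eta$-accurate algorithm that is $(\epsilon,\delta)$-DP for class $y$, with $\delta\le n_y^{-2}$, satisfies*

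$$n_y\ge c\,N_y(\eta).$$

*This holds for every size of the other class, even if the algorithm is given its distribution.*

Dimension-free private algorithms for linear models may output vectors of large norm. Our construction prevents this: the wider class acts as a ridge penalty, and the protected class carries a fingerprinting code.

We may take both centers to be zero. In every hard instance,

$$\mathbf x-\mathbf x'=\mathbf W+\mathbf V,\qquad\|\mathbf W\|\le r/2,\quad\|\mathbf V\|\le r_y/2,\tag{3}$$

where $\mathbf W$ and $\mathbf V$ are independent and the law of $\mathbf W$ is fixed. For $y=+$, take $(\mathbf x,\mathbf x')=(\mathbf V,-\mathbf W)$ if $r_-=r$, and $(\mathbf W+\mathbf V,0)$ otherwise. For $y=-$, exchange the classes and negate.

A sample can then be simulated from $n_y$ copies of $\mathbf V$. A learner that is DP for class $y$ becomes a DP function of those copies. When the instance uses only $k\le d$ coordinates, we discard the other coordinates of the output.

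We say that $\ell$ is *$\beta_0$-curved* if $\ell\in\mathcal L_{\beta_0}$, $\ell'(0)=-1/2$, and the nonnegative function $\phi(t)=\ell(t)-\ell(0)+t/2$ satisfies

$$\phi(t)\ge\frac{\beta_0t^2}4\ \text{ for }|t|\le\frac1{16\beta_0},\qquad\phi(t)\le\frac{|t|}{16}\ \text{ for }|t|\le\frac{r_y}2.\tag{4}$$

**Lemma 3.** *Let $\ell$ be $\beta_0$-curved, $0<\gamma\le1/2$, and $g=\gamma r_y/4\le2^{-12}/\beta_0$. Let $Q$ be a distribution on the unit ball of $\mathbb R^k$ with mean $\boldsymbol\mu$. Let $\mathbf W$ be uniform on $\{\pm\sigma\}^k$, where $\sigma=8\sqrt{g/\beta_0}$. Independently, let $\mathbf V=0$ with probability $1-\gamma$, and otherwise let $\mathbf V$ be $r_y/2$ times a draw from $Q$.*

*Then $\mathcal R(\mathbf w)=\mathbb E\,\ell(\mathbf w^T(\mathbf W+\mathbf V))$ has a minimizer of norm less than one. Moreover, for every $\mathbf w$, with $\mathbf v=\mathbf w\,\mathbb I_{[\|\mathbf w\|<1]}$,*

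$$\mathcal R(\mathbf w)-\min\mathcal R\ge g\big[2^{-9}(\|\boldsymbol\mu\|^2-\tfrac14)-\boldsymbol\mu^T\mathbf v\big].\tag{5}$$

*Proof.* We have

$$\mathcal R(\mathbf w)-\ell(0)=-g\boldsymbol\mu^T\mathbf w+\mathbb E\,\phi(\mathbf w^T(\mathbf W+\mathbf V)).$$

Let $\bar\phi(t)=(\phi(t)+\phi(-t))/2$, which is even, convex and zero at the origin. Since $\sigma/2\le1/(16\beta_0)$, condition (4) gives $\bar\phi(\sigma/2)\ge4g$. Khintchine's inequality gives $\mathbb E|\mathbf w^T\mathbf W|\ge\sigma\|\mathbf w\|/2$. For $\|\mathbf w\|\ge1$, symmetry and convexity yield

$$\mathbb E\,\phi(\mathbf w^T\mathbf W)\ge\bar\phi(\sigma\|\mathbf w\|/2)\ge4g\|\mathbf w\|.$$

Since $\mathbf V=0$ with probability at least $1/2$, such $\mathbf w$ satisfy $\mathcal R(\mathbf w)-\ell(0)\ge g\|\mathbf w\|>0$. Thus a minimizer exists in the open unit ball, and for every $\mathbf w$,

$$\mathcal R(\mathbf w)-\ell(0)\ge-g\boldsymbol\mu^T\mathbf v.$$

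Now take $\mathbf w^\circ=\varrho\boldsymbol\mu$ with $\varrho=2^{-9}$. Use $\phi(s+t)\le\frac12\phi(2s)+\frac12\phi(2t)$. Bound the $\mathbf W$ term by $\phi(t)\le\beta_0t^2/2$ and the $\mathbf V$ term by (4). This gives

$$\mathbb E\,\phi\big((\mathbf w^\circ)^T(\mathbf W+\mathbf V)\big)\le\beta_0\sigma^2\varrho^2+\frac{\gamma\varrho r_y}{32}=\frac{g\varrho}4.$$

Hence $\min\mathcal R-\ell(0)\le-g\varrho(\|\boldsymbol\mu\|^2-1/4)$, and (5) follows. □

The next lemma limits the correlation in (5). Its proof is in Appendix B.3.

**Lemma 4.** *Fix $n,k\ge1$, $0<\gamma\le1/2$ and $\delta\le n^{-2}$, and put*

$$\chi=\frac{\gamma n\epsilon}{\sqrt{k\min\{k,\Lambda\}}}.$$

*There is a prior on distributions $Q$ on the unit ball of $\mathbb R^k$ with $\mathbb E\|\boldsymbol\mu\|^2\ge1/3$ and the following property. Every $(\epsilon,\delta)$-DP algorithm that maps $n$ independent copies of $\mathbf V$ to a vector $\mathbf v$ with $\|\mathbf v\|\le1$ satisfies*

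$$\mathbb E\,\boldsymbol\mu^T\mathbf v\le5\sqrt\chi+9\chi+17\gamma.$$

**Proposition 1.** *There is an absolute constant $c_1\in(0,1)$ such that the following holds. Let $\mathbf m_+=\mathbf m_-$, let $\ell$ be $\beta_0$-curved, and suppose $\eta\le c_1\min\{r_y,1/\beta_0,\beta_0r^2\}$. Put $k_0=\min\{d,\beta_0r^2/\eta\}$. Every $\eta$-accurate algorithm that is $(\epsilon,\delta)$-DP for class $y$, with $\delta\le n_y^{-2}$, satisfies*

$$n_y\ge c_1\frac{r_y}{\epsilon\eta}\sqrt{k_0\min\{k_0,\Lambda\}}.$$

*Proof.* Choose

$$\gamma=2^{16}\eta/r_y,\qquad g=2^{14}\eta,\qquad k=\min\{d,\lfloor2^{-22}\beta_0r^2/\eta\rfloor\}.$$

For small enough $c_1$, the hypotheses of Lemma 3 hold, $17\gamma\le2^{-15}$, $k\ge1$ and $k\ge2^{-23}k_0$. Also $\|\mathbf W\|=\sigma\sqrt k\le r/2$, so the instances have the form (3).

Accuracy applies to every $Q$, because every instance has a minimizer in the unit ball. Averaging (5) over the prior of Lemma 4 gives

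$$\mathbb E\,\boldsymbol\mu^T\mathbf v\ge2^{-9}/12-2^{-14}\ge2^{-14}.$$

Lemma 4 with $n=n_y$ then yields $5\sqrt\chi+9\chi\ge2^{-15}$. So $\chi$ is at least an absolute constant. Substituting $\gamma$ and $k$ proves the claim. □

*Proof of Theorem 2.* We give one loss for each term of $N_y(\eta)$ and use the loss belonging to the larger term.

**Step 1: the privacy term.** Let $c\le c_1$ and $\beta_0=\min\{\beta,c_1/\eta\}$, so that $\beta_0\ge1/r$. Define $\ell$ by $\ell'(0)=-1/2$, $\ell(+\infty)=0$, and

$$\ell''=\beta_0\ \text{ on }\ \Big[-\frac1{16\beta_0},\frac1{16\beta_0}\Big]\cup\Big[r,\,r+\frac7{16\beta_0}\Big],\qquad\ell''=0\ \text{ elsewhere}.$$

Its derivative increases from $-9/16$ to $0$, and $|\phi'|\le1/16$ on $(-\infty,r]$. Thus $\ell$ is nonnegative, nonincreasing and $\beta_0$-curved. Proposition 1 applies, with $k_0\ge c_1d_\eta$.

**Step 2: the statistical term.** Define $\ell$ by $\ell'(0)=-1$, $\ell(+\infty)=0$, and $\ell''=1/r$ on $[r/4,5r/4]$ and zero elsewhere. Work in one dimension. Let $W=\pm r/2$ be symmetric, and let $V=\pm r_y/8$ have mean $\nu r_y/8$, where $\nu=\pm1/(64\sqrt{n_y})$. Then

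$$\mathcal R(w)=\ell(0)-\nu r_yw/8+H(w),\qquad H\ge0.$$

For $|w|\le1/3$ we have $|w(W+V)|\le r/4$, so $H(w)=0$. For $|w|=1$ we have $w(W+V)\ge3r/8$ with probability $1/2$, so $H(w)\ge r/256>|\nu|r_y/8$. Hence a minimizer lies in $(-1,1)$, and any $w$ with $\nu w\le0$ has excess risk at least $|\nu|r_y/24$.

By Pinsker's inequality, the two sample laws have total variation distance at most $\sqrt{3n_y\nu^2/2}<1/2$. For one sign of $\nu$, the event $\nu w\le0$ therefore has probability at least $1/4$. It follows that $\eta\ge r_y/(6144\sqrt{n_y})$.

In both steps the distribution of the other class is fixed, so revealing it does not affect the argument. □

**Remark 1.** The hard loss may depend on the parameters, including $\eta$. Both losses above have $\ell(0)\le r$. When $r\le1$, adding a constant makes them satisfy $\ell(0)=1$ and $\ell(t)\ge\mathbb I_{[t\le0]}$, as in [1].

### 4.2. Utility Analysis for Algorithm 1

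**Theorem 3.** *Let $\ell\in\mathcal L_\beta$, and let the centers be arbitrary. If $n_y\ge60N_y(\eta)$ for each active class, then*

$$\mathbb E\,\mathcal R(\mathbf w_{\rm priv})\le\min_{\|\mathbf w\|\le1}\mathcal R(\mathbf w)+50\eta.$$

The proof is in Appendix B.4. Replacing $\eta$ by $\eta/50$ changes $N_y$ by at most a constant factor. Theorems 1–3 therefore determine the sample size of each class up to constants, within the range of Theorem 2. A class with $r_y\le\eta/50$ need not be sampled at all.

The privacy term is also tight for a fixed standard loss.

**Corollary 1.** *Let $\ell(t)=\ln(1+e^{-t})$, $\mathbf m_+=\mathbf m_-$ and $r_+\le1\le r_-$. Suppose $\eta/r_+$ is below an absolute constant, and put $k_1=\min\{d,r_-^2/\eta\}$. Every $\eta$-accurate $(\epsilon,\delta)$-DP algorithm with $\delta\le n_+^{-2}$ needs*

$$n_+=\Omega\Big(\frac{r_+}{\epsilon\eta}\sqrt{k_1\min\{k_1,\Lambda\}}\Big).$$

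*Given enough negatives, a number of positives of this order plus $O(r_+^2/\eta^2)$ suffices.*

*Proof.* Here $\phi(t)=\ln\cosh(t/2)$. It is at most $t^2/8$ everywhere and at least $t^2/16$ for $|t|\le1/4$. So $\ell$ is $\frac14$-curved for $y=+$, and Proposition 1 applies. The upper bound follows from Theorems 1 and 3 with $\beta=1$. □

## 5. Discussion

Table 2 gives the privacy term for the positive class when $\beta=\infty$. The last column assumes $d_\eta\ge\Lambda$.

| Regime | $\epsilon$-DP | $(\epsilon,\delta)$-DP |
|---|---|---|
| $d\le r^2/\eta^2$ | $r_+d/(\epsilon\eta)$ | $r_+\sqrt{d\Lambda}/(\epsilon\eta)$ |
| $d\ge r^2/\eta^2$ | $r_+r^2/(\epsilon\eta^3)$ | $r_+r\sqrt\Lambda/(\epsilon\eta^2)$ |

Table 2: Positives needed in addition to $r_+^2/\eta^2$, up to constants, in the range of Theorem 2.

In the first row, the requirement on the positive class does not involve the negative class. Compared with (1), the privacy term improves by a factor of order $D_{\mathcal X}/r_+$. By Theorem 2, no further improvement is possible in the worst case.

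The second row has no counterpart in pointwise learning. There, for Lipschitz linear models and constant $\epsilon$, approximate DP costs only logarithmic factors in sample size in every dimension [7, 8]. Here, non-private minimization over the unit ball needs $O(r_y^2/\eta^2)$ examples from each class, by Lemma 6 below. Privacy multiplies the number of positives by $\Theta(r\sqrt\Lambda/(r_+\epsilon))$, which is unbounded even at $\epsilon=1$.

These results concern the expected surrogate risk of linear scores, with known class balls and public class sizes. The lower bounds do not cover nonlinear scores or the AUC itself. Algorithm 1 assumes exact sampling from a log-concave density, and we have not analyzed its running time.

## 6. Conclusion

In private AUC maximization with convex Lipschitz surrogates, each class pays for its own radius, in an effective dimension set by the wider class. We proved matching bounds for pure and approximate DP, in the worst case over losses of a given smoothness. It remains open whether these sample sizes can be attained without prior knowledge of the class balls, and whether nonlinear scores can avoid the interaction between the classes.

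## Appendix

### A. Some Technical Lemmas

We use the Prékopa–Leindler inequality in the following form (see [18]). If nonnegative measurable functions satisfy $f_0(\frac{\mathbf u+\mathbf v}2)^2\ge f_1(\mathbf u)f_2(\mathbf v)$ for all $\mathbf u,\mathbf v$, then $(\int f_0)^2\ge\int f_1\int f_2$.

**Lemma 5** (cf. [19]). *If $F$ is convex and continuous on $\mathcal W\subset\mathbb R^{d'}$ and $\pi\propto e^{-F}$, then $\mathbb E_\pi F\le\min F+d'$.*

*Proof.* Translate so that $\min F=F(0)=0$, and put $I(s)=\int_{\mathcal W}e^{-sF}$. For $0<s\le1$, we have $s\mathcal W\subset\mathcal W$ and $F(s\mathbf u)\le sF(\mathbf u)$. Hence $s^{d'}I(s)\le I(1)$. The logarithmic derivative at $s=1$ gives $d'-\mathbb E_\pi F\ge0$. □

Given $G$, let

$$\bar{\mathcal R}(\mathbf u)=\mathbb E\,\ell(\mathbf u^T(\Phi\mathbf m+\mathbf p-\mathbf q))$$

be the risk on reduced data, and let $\bar{\mathcal R}_S$ be its empirical version.

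**Lemma 6.** *For any shift vector in place of $\Phi\mathbf m$, and any independent samples with $\|\mathbf p_i\|\le2r_+$ and $\|\mathbf q_j\|\le2r_-$,*

$$\mathbb E_S\sup_{\mathbf u\in\mathcal W}\big(\bar{\mathcal R}(\mathbf u)-\bar{\mathcal R}_S(\mathbf u)\big)\le\sum_y\frac{16r_y}{\sqrt{n_y}}.$$

*The term of a class whose vectors are identically zero may be omitted.*

*Proof.* Replace the two population measures by their empirical measures one at a time. Consider the positive class; the negative class is identical.

For fixed $\mathbf u$, averaging over the other class gives a convex 1-Lipschitz function $f$ of $t=\mathbf u^T\mathbf p\in[-4r_+,4r_+]$. On this interval, $f(t)$ equals a constant plus $\mathbb E_z|t-z|$. Here $z$ has distribution function $(1+f'_+)/2$, with the remaining mass at the right endpoint. The resulting error is therefore at most

$$\sup_{\mathbf u\in\mathcal W,\ |z|\le4r_+}\Big(\mathbb E|\mathbf u^T\mathbf p-z|-\frac1{n_+}\sum_i|\mathbf u^T\mathbf p_i-z|\Big).$$

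By symmetrization and contraction [20], its expectation is at most twice the Rademacher average of the affine functions $\mathbf u^T\mathbf p-z$. That average is at most $8r_+/\sqrt{n_+}$. □

### B. Proofs

#### B.1. Proof of Lemma 1

Adding a constant to $h$ does not change $\pi'$, so assume $\mathbb E_\pi h=0$. For every real $t$,

$$t(h(\mathbf u)-h(\mathbf v))\le J_F(\mathbf u,\mathbf v)+At^2/4.$$

Apply Prékopa–Leindler to $f_0=e^{-F}$, $f_1=e^{-F+th-At^2/4}$ and $f_2=e^{-F-th}$, each extended by zero outside $\mathcal W$. We obtain

$$\mathbb E_\pi e^{th}\cdot\mathbb E_\pi e^{-th}\le e^{At^2/4}.$$

Each factor is at least one by Jensen's inequality, so $\mathbb E_\pi e^{th}\le e^{At^2/4}$ for all real $t$. Consequently $\pi(h>\sqrt{A\Lambda})\le\delta$, and

$$\ln(\pi/\pi')=h+\ln\mathbb E_\pi e^{-h}\le h+A/4.$$

Splitting $E$ according to whether $h>\sqrt{A\Lambda}$ completes the proof. □

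#### B.2. Proof of Lemma 2

Write $\omega=\omega_y$ and $\tau=\tau_y$. Let $f(t)=\mathbb E\,\psi(t+U)$, with $U$ uniform on $[-\omega,\omega]$. Then

$$f'(t)=\frac{\psi(t+\omega)-\psi(t-\omega)}{2\omega},$$

so $f$ is convex and $f'$ is $(1/\omega)$-Lipschitz.

With probability $1-\tau$, the sum $Z_y$ is empty. Otherwise, it is distributed as an independent copy of $Z_y$ plus $U$. Therefore $\psi-\tau f$ is convex, which gives $J_f\le J_\psi/\tau$.

Assume $a\ge b$. By convexity, $z\mapsto\psi(a+z)-\psi(b+z)$ is nondecreasing. The quantity to be bounded is thus at most its increase over $[-\omega,\omega]$, which equals $2\omega(f'(a)-f'(b))$.

Let $t_0=(a+b)/2$. For a convex function with $(1/\omega)$-Lipschitz derivative,

$$f(t)-f(t_0)-f'(t_0)(t-t_0)\ge\frac\omega2(f'(t)-f'(t_0))^2.$$

Adding the cases $t=a$ and $t=b$ gives $J_f(a,b)\ge\frac\omega4(f'(a)-f'(b))^2$. The quantity is therefore at most $4\sqrt{\omega J_\psi(a,b)/\tau}$. Finally, $\omega/\tau=16r_y^2/\eta$. □

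#### B.3. Proof of Lemma 4

Put $K=\gamma n$ and $M=\max\{1,\lceil4K\epsilon/\Lambda\rceil\}$. Draw $\boldsymbol\theta$ uniformly from $[-1,1]^k$. Given $\boldsymbol\theta$, draw independent vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_M\in\{\pm1\}^k$ with independent coordinates and mean $\boldsymbol\theta$. Let $Q$ be uniform on the list of vectors $\boldsymbol\xi_i/\sqrt k$. By Jensen's inequality,

$$\mathbb E\|\boldsymbol\mu\|^2\ge\mathbb E\|\boldsymbol\theta\|^2/k=1/3.$$

**The fingerprinting identity.** Let $X_i=\mathbf v^T(\boldsymbol\xi_i-\boldsymbol\theta)$. Differentiating the likelihood gives

$$\mathbb E\Big[v_j\sum_i(\xi_{ij}-\theta_j)\,\Big|\,\boldsymbol\theta\Big]=(1-\theta_j^2)\,\partial_{\theta_j}\mathbb E[v_j\mid\boldsymbol\theta].$$

Integration by parts yields $\sum_i\mathbb EX_i=2\,\mathbb E\,\boldsymbol\theta^T\mathbf v$. Hence

$$\mathbb E\,\boldsymbol\mu^T\mathbf v=\frac1{\sqrt k}\Big(\frac12+\frac1M\Big)\sum_i\mathbb EX_i.\tag{B.1}$$

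**One codeword.** Condition on which of the $n$ input positions are null and which index each other position uses. This pattern is independent of $\boldsymbol\theta$ and the codewords. Let $s_i$ be the number of positions using index $i$. Let $\mathbf v'$ be the output when those positions are replaced by zero, and put $X'=(\mathbf v')^T(\boldsymbol\xi_i-\boldsymbol\theta)$.

Given $\boldsymbol\theta$ and the pattern, $\mathbf v'$ is independent of $\boldsymbol\xi_i$. Thus $\mathbb EX'=0$ and $\mathbb E(X')^2\le1$. Hoeffding's inequality gives $\Pr(X'>t)\le e^{-t^2/2}$. Both $X_i$ and $X'$ are bounded in absolute value by $2\sqrt k$.

By group privacy, the laws of $X_i$ and $X'$ satisfy the DP inequality in both directions, with parameters $a=s_i\epsilon$ and $\delta'=\delta s_ie^{s_i\epsilon}$. If $a\le1$, integrating both tails gives

$$\mathbb EX_i\le(e^a-e^{-a})\,\mathbb E(X')_++4\sqrt k\,\delta'\le\sinh a+4\sqrt k\,\delta'.$$

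If $a>1$, then

$$\mathbb EX_i\le\int_0^\infty\min\{1,e^{a-t^2/2}\}\,dt+2\sqrt k\,\delta'\le\sqrt{2a}+\sqrt{\pi/2}+2\sqrt k\,\delta'.$$

In either case, the conditional mean is at most $3\sqrt a+4\sqrt k\,\delta'$.

**Averaging over the pattern.** Each $s_i$ is binomial with mean $K/M$, so

$$\sum_i\mathbb E\sqrt{s_i\epsilon}\le\sqrt{MK\epsilon}.$$

For $\delta>0$, the binomial generating function and $e^\epsilon-1\le2\epsilon$ give

$$\delta\sum_i\mathbb E[s_ie^{s_i\epsilon}]\le e\,\delta Ke^{2K\epsilon/M}\le eK\sqrt\delta\le e\gamma.$$

For $\delta=0$, this term vanishes. Substituting into (B.1), we obtain

$$\mathbb E\,\boldsymbol\mu^T\mathbf v\le\tfrac92\sqrt{MK\epsilon/k}+6e\gamma.$$

Since $M\le1+4K\epsilon/\Lambda$, we have $\sqrt{MK\epsilon/k}\le\sqrt\chi+2\chi$. □

#### B.4. Proof of Theorem 3

Let $\mathbf w^*$ minimize $\mathcal R$ over the unit ball, and put $\bar{\mathbf w}=T\mathbf w^*\in\mathcal W$.

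**Step 1: the reduced problem.** For an active class, $\tau_y\le1/2$, so

$$\mathbb E|Z_y|\le\frac{\tau_y}{1-\tau_y}\cdot\frac{\omega_y}2\le4\eta.$$

Since $Z_\pm$ are centered, $\ell\le\psi\le\ell+8\eta$. Lemma 5 and $\frac\eta2\|\bar{\mathbf w}\|^2\le2\eta$ give

$$\mathbb E_{\mathbf u}\bar{\mathcal R}_S(\mathbf u)\le\bar{\mathcal R}_S(\bar{\mathbf w})+11\eta.$$

The bound in Lemma 6 is at most $32\eta/\sqrt{60}\le5\eta$. As $\bar{\mathbf w}$ is independent of $S$,

$$\mathbb E\,\bar{\mathcal R}(\mathbf u)\le\mathbb E_G\bar{\mathcal R}(\bar{\mathbf w})+16\eta.\tag{B.2}$$

**Step 2: clipping.** The estimates in this step and the next are immediate when $\Phi=T$ is the identity, so assume that a projection is used.

For a unit vector $\mathbf x$, put $Y=\|G\mathbf x_\perp\|$. Then $\|\Phi\mathbf x-T\mathbf x\|=(Y-\sqrt3)_+$. Both this quantity and its square are at most $(Y^2-\|\mathbf x_\perp\|^2)^2$, which has mean at most $2/k$. By homogeneity, for all $\mathbf x$,

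$$\mathbb E\|\Phi\mathbf x-T\mathbf x\|^j\le2\|\mathbf x\|^j/k,\qquad j=1,2.\tag{B.3}$$

Let $\mathbf a$ be an example minus its class center. For an active class, (B.3) and $r/k\le\eta$ give $\mathbb E\|\Phi\mathbf a-T\mathbf a\|\le2\eta$. For an inactive class, $\mathbb E\|\Phi\mathbf a\|\le\eta$. Since $\|\mathbf u\|\le2$ and $\ell$ is 1-Lipschitz,

$$\mathbb E\,\mathcal R(\Phi^T\mathbf u)\le\mathbb E\,\bar{\mathcal R}(\mathbf u)+8\eta.\tag{B.4}$$

**Step 3: the comparator.** By the choice of $\mathbf e$, we have $\bar{\mathbf w}^T\Phi\mathbf m=(\mathbf w^*)^T\mathbf m$ exactly. For an active class, expanding the inner product and using (B.3) gives

$$\mathbb E\big|\langle T\mathbf w^*,T\mathbf a\rangle-\langle\Phi\mathbf w^*,\Phi\mathbf a\rangle\big|\le(4+4+2)\,r/k\le10\eta.$$

For an inactive class, $\mathbb E|\langle\Phi\mathbf w^*,\Phi\mathbf a\rangle|\le\eta$.

Now let $\mathbf b=\mathbf x-\mathbf x'-\mathbf m$, so that $\|\mathbf b\|\le2r$. Write $\langle\Phi\mathbf w^*,\Phi\mathbf b\rangle=(\mathbf w^*)^T\mathbf b+\Delta$. Over the draw of $G$, the error $\Delta$ has mean zero and variance at most $8r^2/k$. For every $t$, Lipschitz continuity and smoothness imply

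$$\mathbb E\,\ell(t+\Delta)-\ell(t)\le\min\big\{\sqrt8\,r/\sqrt k,\ 4\beta r^2/k\big\}\le4\eta.$$

It follows that $\mathbb E_G\bar{\mathcal R}(\bar{\mathbf w})\le\mathcal R(\mathbf w^*)+24\eta$. Combining this with (B.2) and (B.4) bounds the excess risk by $48\eta$. □
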